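\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{note}{Note}

\newcommand{\PoA}{\mathsf{PoA}}
\newcommand{\sand}{\mathrm{sand}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\cP}{\mathcal{P}}

\title{Sharp Bounds on Routing MEV in\\ Constant Function Market Makers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Users who route selfishly through a network of constant function market makers (CFMMs) can receive less than a central planner would, and sandwich attacks can widen the gap. Kulkarni, Diamandis, and Chitra bounded this price of anarchy by a constant, under a liquidity condition that tightens with the diameter of the network. We prove an explicit bound with no such condition. We consider infinitesimal users trading one pair of tokens on a network without arbitrage cycles. Each pool is constant product, constant sum, or has upper and lower curvature within a factor $K$ on a range containing its equilibrium and optimal inputs. If the spot prices of routes are consistent up to a factor $\theta$ and attackers respect a slippage limit $\eta$, the price of anarchy is at most
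\[
\Big(1+\frac1{\sqrt K}\Big)\frac{\sqrt K+\ln\theta+\eta}{1-\eta}.
\]
Measured against a planner who is not attacked, this bound is tight within an absolute constant for all $K,\theta,\eta$, and asymptotically exact as $K\to\infty$. For constant product pools with exactly consistent prices and arbitrary reserves, the worst-case value of the same ratio is exactly $1/(1-\tau^2)$, where $\tau\in[0,1)$ solves $(1-\tau)\eu^\tau=1-\eta$.
\end{abstract}

\section{Introduction}
Much of the trading on public blockchains takes place in constant function market makers (CFMMs), or pools, which quote prices as a function of their reserves. Pools link tokens into a network, so a user who wants to exchange token $A$ for token $B$ usually has many routes to choose from. The choice affects other users, because each trade worsens the rate of the pools it passes through. It also exposes the user to Maximal Extractable Value (MEV)~\cite{daian}. In a sandwich attack, a searcher trades just before and just after the user and lowers the user's output, possibly as far as the user's slippage limit allows.

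In this paper, we study how much output these two effects can cost together. The measure is the \emph{price of anarchy}, the ratio of the best possible output to the output when each user takes the route that is best for them.

\paragraph{Prior work on routing MEV.}
Optimal routing across CFMMs is a convex problem whose dual variables are token prices~\cite{aecb,drca}. The selfish routing game, in which each pool divides its output pro rata, is due to Kulkarni, Diamandis, and Chitra~\cite{kdc,kdcwine}. Their main theorem~\cite[Thm.~1]{kdc} bounds the price of anarchy by a function $C(\kappa,\alpha,\beta,\mu,\eta)$ of the slippage limit $\eta$, bounds $\kappa,\mu$ on exchange rates, and bounds $\beta,\alpha$ on curvature. It assumes that two functions controlling the growth of a sandwich per hop are of order $(1+(\mu\kappa)^{O(1)})^{1/\mathrm{diam}}$, where $\mathrm{diam}$ is the diameter of the network. It gives no matching lower bound. We know of no sharper result for this game. Johnson et al.~\cite{prorata} study finitely many players sharing a single concave payoff, and Xi and Moallemi~\cite{xm} measure routing losses empirically.

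\paragraph{Selfish routing with additive costs.}
In traffic networks, the worst price of anarchy is typically attained on two parallel links~\cite{rou03}, and it can be bounded by summing one inequality per edge~\cite{css,rou15}. Equilibria are optimal when latency is proportional to flow~\cite{rt}. Tight bounds for approximate equilibria, which play a role similar to our attacked equilibria, are given in~\cite{cks}; see also~\cite{cj}. We borrow the edge-by-edge method, and our examples are built from Pigou networks and from the generalized Braess graphs of~\cite{rou06}. The additive results do not transfer directly, since exchange rates multiply along a route and the amount in transit changes at every hop.

\paragraph{Main Results.}
We consider infinitesimal users who all trade the same pair of tokens, on a network with no arbitrage cycle, and ask two questions:
\begin{itemize}
\item Which properties of the pools keep the price of anarchy bounded on arbitrarily large networks, and what is the best bound?
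\item How much can sandwich attacks cost on a network of Uniswap pools whose prices agree?
\end{itemize}
We answer the first question in \S\ref{sec:poa}. Let $K$ bound the curvature ratio $\alpha/\beta$ of each pool on a range containing its equilibrium and optimal inputs. Constant product and constant sum pools need no such condition. Let $\theta$ bound the disagreement between the spot prices of routes, fees included (Definition~\ref{def:theta}). Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the worst-case price of anarchy is
\[
\Theta\bigg(\frac{\sqrt K+\ln\theta}{1-\eta}\bigg),
\]
and that the implied constants tend to $1$ as $K\to\infty$. There is no further dependence on the size of the network or of the trade. With consistent prices and no attacker, the worst case lies between $\sqrt K$ and $\sqrt K+1$, and it tends to $\sqrt K$ as the price impact per pool tends to zero. Bounds on exchange rates alone cannot give a constant: we show in \S\ref{sec:pigou} that the worst case then grows linearly with route length.

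We answer the second question in \S\ref{sec:uniswap}. For constant product pools with $\theta=1$ and any reserves, the worst case is exactly $1/(1-\tau^2)$, where $(1-\tau)\eu^\tau=1-\eta$.

Our upper bounds apply to the ratio defined in~\cite{kdc}. Our lower bounds compare with a planner who is not attacked, which matters only when $\eta>0$ (Note~\ref{note:ratio}). The main step in the proofs is the choice of dual prices. We price a token by a nonlinear function of the rates that selfish users can obtain for it, so that the errors on successive edges telescope.

\section{Sandwich Attacks}
We first describe pools and attacks, following~\cite{kdc}. We then state the inequality for a single pool on which the main theorem rests.

\subsection{Constant function market makers}
A pool is described by its \emph{forward exchange function} $G$, which returns $G(t)$ output tokens for $t\ge0$ input tokens. We assume that $G$ is concave and nondecreasing, that $G(0)=0$, and that the \emph{spot rate} $s=G'(0)$ is positive and finite. The \emph{average rate} $r(t)=G(t)/t$, with $r(0)=s$, is then positive, continuous, and nonincreasing.

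A \emph{constant sum} pool has $G(t)=st$. A \emph{constant product} pool, such as Uniswap v2 with or without fees, has $G(t)=st/(1+t/R)$ for some \emph{depth} $R>0$. A pool is \emph{$(\mu,\kappa)$-smooth} on $[0,M]$ if $\kappa t\le G(t)\le\mu t$ there. In that case $r(t)/s\ge\kappa/\mu$ on $[0,M]$.

\paragraph{Curvature.}
A pool is $\alpha$-stable and $\beta$-liquid on $[0,M]$ if its price impact satisfies $\beta t\le s-G'(t)\le\alpha t$ there~\cite{curv,kdc}. We need only an integrated form of this condition.

\begin{defn}\label{def:curved}
Let $\alpha\ge\beta>0$. A pool is \emph{$(\alpha,\beta)$-curved} on $[0,M]$ if $G(t)=st-H(t)$ on $[0,M]$ for some convex function $H$ on $[0,\infty)$ with
\[
\beta t^2/2\le H(t)\le\alpha t^2/2\qquad\text{for all }t\ge0.
\]
It is \emph{$K$-regular} on $[0,M]$ if it is constant sum, constant product, or $(\alpha,\beta)$-curved there with $\alpha/\beta\le K$.
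\end{defn}

An $\alpha$-stable and $\beta$-liquid pool is $(\alpha,\beta)$-curved: take $H'(t)=s-G'(t)$ for $t<M$ and $H'(t)=\alpha t$ for $t>M$. The ratios $\alpha/\beta$ and $\mu/\kappa$ do not depend on the units of the tokens. Different pools may have different constants and ranges.

\subsection{Sandwich attacks on graphs}\label{sec:attacks}
A network is a finite directed multigraph whose vertices are tokens. Each edge $e=(u,v)$ is a separate pool with function $G_e$, spot rate $s_e$, and average rate $r_e(\cdot)$. Users trade a total of $\Delta>0$ units of $A$ for $B$ over the set $\cP$ of all simple paths from $A$ to $B$. We delete edges that lie on no such path. Throughout, we assume that there is \emph{no arbitrage cycle}, meaning that $\prod s_e\le1$ on every directed cycle. This is automatic in an acyclic network.

\paragraph{Flows.}
A \emph{flow} assigns to each path $p=(e_1,\dots,e_n)\in\cP$ amounts $b_{p,0},\dots,b_{p,n}\ge0$, where $b_{p,i}$ is what the users of $p$ hold after $i$ hops. The input $x_e$ to pool $e$ is the sum of $b_{p,i-1}$ over the pairs $(p,i)$ with $e_i=e$. We require
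\begin{equation}\label{eq:flow}
\sum_{p\in\cP}b_{p,0}=\Delta,\qquad b_{p,i}\le r_{e_i}(x_{e_i})\,b_{p,i-1}.
\end{equation}
Thus each path receives at most its pro-rata share from each pool. We name a flow by its inputs $x$, and write $W(x)=\sum_p b_{p,|p|}$ for its output. The vector $a=(b_{p,0})_{p\in\cP}$ is its \emph{splitting}.

\paragraph{Slippage limits.}
A sandwich that exhausts a slippage limit $\eta'$ leaves the user with a fraction $1-\eta'$ of the quoted output. We therefore describe an attack by the fractions $\eta_{p,e}\in[0,1)$ that it takes from path $p$ at edge $e$. For a slippage limit $\eta\in[0,1)$, we require
\[
\prod_{e\in p}(1-\eta_{p,e})\ge1-\eta\qquad\text{for all }p\in\cP.
\]
The fractions may depend on the splitting in any way. A splitting is \emph{executed} as a flow with $b_{p,i}=(1-\eta_{p,e_i})r_{e_i}(x_{e_i})b_{p,i-1}$. These equations determine the flow in an acyclic network; otherwise we allow any solution. The rate that users obtain on $p$ is
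\[
r_p^{\sand}=\prod_{e\in p}(1-\eta_{p,e})\,r_e(x_e).
\]
This model includes attacks on individual pools, as in the examples of~\cite{kdc}. It also includes attacks that reduce the output of each path $p$ to $1-\eta_p$ times its attack-free value, with $\eta_p\le\eta$: take the whole fraction on the last hop.

\subsection{Bounds on a single pool}
The following claim bounds the output at one input in terms of the average rate at another. We prove it in Appendix~\ref{app:claim}.

\begin{claim}\label{claim:pool}
Let $K\ge1$ and $\eps=1/\sqrt K$. Let $G$ be $K$-regular on $[0,M]$, let $x,y\in[0,M]$, and put $\rho=r(x)/s$. Then
\begin{equation}\label{eq:pool}
G(y)\le r(x)\rho^{\eps}\,y+D\,\frac{1-\rho^\eps}{\eps}\,G(x)
\end{equation}
holds with $D=\min\{1+\eps,1/\rho\}$. For constant sum and constant product pools it holds with $D=1$, for all $x,y\ge0$.
\end{claim}

Concavity alone gives such a bound with slope $r(x)$. The extra factor $\rho^\eps$ compounds along a route, and this is what removes the dependence on route length.

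\section{Routing MEV}
An executed splitting $a$, with flow $x$, is an \emph{equilibrium} if every path with $a_p>0$ maximizes $r_p^\sand$. Let $W^\star$ be the largest output of any flow. It is attained because the flows form a compact set. We define
\[
\PoA=\frac{W^\star}{W(x)}.
\]
Our upper bounds hold at every equilibrium.

For a flow $x$, we abbreviate $r_e=r_e(x_e)$ and $\rho_e=r_e/s_e\in(0,1]$. Let $\pi_v>0$ be the largest value of $\prod_{e\in p}r_e$ over simple paths $p$ from $v$ to $B$, with $\pi_B=1$. Removing a cycle from a walk does not decrease this product, so
\begin{equation}\label{eq:pi}
\pi_u\ge r_e\pi_v\qquad\text{for every edge }e=(u,v).
\end{equation}
At an equilibrium every user obtains the best attacked rate, and hence
\begin{equation}\label{eq:eq}
W(x)=\Delta\max_{p\in\cP}r_p^\sand\ge(1-\eta)\Delta\pi_A.
\end{equation}
This is the only property of equilibria that the upper bounds use.

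\begin{note}\label{note:ratio}
In~\cite{kdc} the numerator is the best output of an attacked splitting. This is at most $W^\star$, so our upper bounds hold for that ratio too. In our lower bounds, the planner uses a splitting without attack. They therefore hold for the ratio of~\cite{kdc} if $\eta=0$, or if the attacker spares the planner's splitting. If the planner must give up the same path fractions as the users, they hold after multiplication by $1-\eta$.
\end{note}

\subsection{The CFMM Pigou Chain}\label{sec:pigou}
We begin with an example showing that smoothness alone does not give a constant bound. Fix $\rho\in(0,1)$ and $\Delta=1$, and place $L$ stages in series. Stage $l=0,\dots,L-1$ has two parallel pools,
\[
G_1(t)=\min\{t,\rho^{l+1}\},\qquad G_2(t)=\rho t.
\]
The attacker takes a fraction $\eta$ in the last stage.

\paragraph{Selfish routing.}
Suppose that everyone uses the first pool of each stage. Then stage $l$ receives $\rho^l$ and both of its pools have average rate $\rho$. This is an equilibrium, with output $(1-\eta)\rho^L$.

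\paragraph{Optimal routing.}
A planner who holds $Y\rho^l$ at stage $l$, with $Y\ge1$, can send $\rho^{l+1}$ to the first pool and the rest to the second. This returns $(Y+1-\rho)\rho^{l+1}$. Each stage adds $1-\rho$ to $Y$, so the final output is $(1+L(1-\rho))\rho^L$.

Here and below we describe a routing in an acyclic network by how it divides the amount at each vertex. The corresponding splitting gives each path the product of its branching fractions.

\paragraph{Discussion.}
Every pool is $(1,\rho)$-smooth on the inputs used, yet the price of anarchy grows with $L$. Nothing worse is possible, as we show in Appendix~\ref{app:smooth}.

\begin{prop}\label{prop:smooth}
Suppose that every path in $\cP$ has at most $L$ edges, and that every pool is $(\mu,\kappa)$-smooth on a range containing its equilibrium input. Then
\[
\PoA\le\frac{1+L(1-\kappa/\mu)}{1-\eta}.
\]
Equality is attained for every $L$, $\eta$, and ratio $\kappa/\mu$.
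\end{prop}

\subsection{Price of Anarchy}\label{sec:poa}
In the Pigou chain, the first pool of each stage has no curvature until it is exhausted, and the spot prices of routes differ by as much as $\rho^{-L}$. We measure the first defect by $K$ and the second as follows.

\begin{defn}\label{def:theta}
Let $\theta\ge1$. A network is \emph{$\theta$-consistent} if the units of the tokens can be chosen so that $s_e\le1$ for every edge and $\prod_{e\in p}s_e\ge1/\theta$ for every simple path $p$ ending at $B$.
\end{defn}

To obtain $s_e\le1$, measure each token by its best spot rate to $B$. Hence every network without an arbitrage cycle is $\theta$-consistent for some $\theta$. In an acyclic network, this choice of units shows that $\theta$ can be taken as the largest ratio between the spot rates of two paths in $\cP$. Feeless pools that agree on a common price vector have $\theta=1$, however large the network. Fees add to $\ln\theta$ along a path. Changing units does not affect $\PoA$, so we use the units of Definition~\ref{def:theta} from now on. In particular, $\pi_v\le1$.

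Informally, we prove:
\begin{center}
\emph{Curvature costs a square root, disagreement between prices costs a logarithm,\\ and the two costs add.}
\end{center}

\begin{theorem}\label{thm:upper}
Consider an equilibrium on a $\theta$-consistent network with slippage limit $\eta$. Suppose that each pool is $K$-regular on a range containing its inputs in the equilibrium and in a fixed optimal flow. Then
\[
\PoA\le D\,\frac{\sqrt K+\ln\theta+\eta}{1-\eta},\qquad D=1+\frac1{\sqrt K}.
\]
If every pool that is not constant sum or constant product is also $(\mu,\kappa)$-smooth on its range, we may take $D=\min\{1+1/\sqrt K,\ \mu/\kappa\}$. If there are no such pools, we may take $K=D=1$.
\end{theorem}

The argument in~\cite{kdc} treats the output function of each whole path as $(\mu,\kappa)$-smooth. In an acyclic network this gives $\theta\le\mu/\kappa$. For $\alpha$-stable, $\beta$-liquid pools, Theorem~\ref{thm:upper} then supplies the constant
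\[
C(\kappa,\alpha,\beta,\mu,\eta)=\frac{2\big(\sqrt{\alpha/\beta}+\ln(\mu/\kappa)+\eta\big)}{1-\eta},
\]
without the hypothesis involving the diameter.

The proof rests on a lemma that compares two arbitrary flows.

\begin{lemma}\label{lem:compare}
Let $x$ and $y$ be flows, and let $r_e$ and $\pi_v$ be computed from $x$. Let $c\ge0$, let $w\ge0$ be integrable on $(0,1]$, and put $\chi(t)=c+\int_t^1w$. Suppose that $t\chi(t)$ is nondecreasing. Suppose also that there are prices $\lambda_v\ge0$ with $\lambda_B=1$ and $\lambda_A\le\pi_A\int_0^{\pi_A}w$ such that, for every edge $e=(u,v)$,
\begin{equation}\label{eq:edge}
\lambda_vG_e(y_e)-\lambda_uy_e\le\pi_vG_e(x_e)\int_{r_e\pi_v}^{\pi_v}w.
\end{equation}
Then $W(y)\le\chi(0)\,\Delta\pi_A-c\,W(x)$.
\end{lemma}

\begin{proof}
Write $v_0,v_1,\dots$ for the vertices of a path $p$, and $b$ and $b'$ for the amounts in $x$ and $y$. Telescoping along each path and using~\eqref{eq:flow} gives the usual weak duality bound
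\begin{equation}\label{eq:dual}
\begin{aligned}
W(y)&=\lambda_A\Delta+\sum_{p,i}\big(\lambda_{v_i}b'_{p,i}-\lambda_{v_{i-1}}b'_{p,i-1}\big)\\
&\le\lambda_A\Delta+\sum_{e=(u,v)}\big(\lambda_vG_e(y_e)-\lambda_uy_e\big).
\end{aligned}
\end{equation}
Let $\psi(t)=t\chi(t)\ge0$. Since $G_e(x_e)=r_ex_e$, the right side of~\eqref{eq:edge} equals $x_e(\psi(r_e\pi_v)-r_e\psi(\pi_v))$. By~\eqref{eq:pi} and the monotonicity of $\psi$, this is at most $x_e(\psi(\pi_u)-r_e\psi(\pi_v))$. Dividing $x_e$ among the paths and using~\eqref{eq:flow} again,
\begin{align*}
\sum_{e=(u,v)}x_e\big(\psi(\pi_u)-r_e\psi(\pi_v)\big)
&\le\sum_{p,i}\big(b_{p,i-1}\psi(\pi_{v_{i-1}})-b_{p,i}\psi(\pi_{v_i})\big)\\
&=\Delta\psi(\pi_A)-c\,W(x).
\end{align*}
Finally, $\lambda_A+\psi(\pi_A)\le\pi_A\chi(0)$ by the assumption on $\lambda_A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $x$ be the equilibrium flow, $y$ the optimal flow, and $\eps=1/\sqrt K$. In each case of the theorem, Claim~\ref{claim:pool} gives~\eqref{eq:pool} on every edge with the stated $D\ge1$. Define
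\[
\lambda_v=\max_p\prod_{e\in p}r_e\rho_e^\eps,\qquad z(t)=\min\{1,(\theta t)^\eps\},
\]
where the maximum is over simple paths from $v$ to $B$. Then $\lambda_B=1$. All factors are at most $1$, so $\lambda_u\ge r_e\rho_e^\eps\lambda_v$ on every edge, as in~\eqref{eq:pi}. On a simple path to $B$, consistency gives $\prod\rho_e\le\min\{1,\theta\prod r_e\}$. Since $tz(t)$ is increasing, it follows that
\begin{equation}\label{eq:lambda}
\lambda_v\le\pi_vz(\pi_v).
\end{equation}

Take $c=D$ and $w(t)=Dz(t)/t$. Then $(t\chi)'=\chi-Dz\ge0$. The function $z(t)/t^\eps$ is nonincreasing, so for $\pi\in(0,1]$ and $r\in[0,1]$,
\begin{equation}\label{eq:int}
\int_{r\pi}^{\pi}w\ge Dz(\pi)\int_{r\pi}^\pi\Big(\frac t\pi\Big)^\eps\frac{dt}t=Dz(\pi)\,\frac{1-r^\eps}{\eps}.
\end{equation}
Taking $r=0$ and using~\eqref{eq:lambda} verifies the condition on $\lambda_A$. For an edge $e=(u,v)$,
\begin{align*}
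\lambda_vG_e(y_e)-\lambda_uy_e
&\le\lambda_v\big(G_e(y_e)-r_e\rho_e^\eps y_e\big)\\
&\le\lambda_vD\,\frac{1-\rho_e^\eps}\eps\,G_e(x_e)
\le\pi_vG_e(x_e)\,Dz(\pi_v)\,\frac{1-r_e^\eps}\eps.
\end{align*}
The second step is~\eqref{eq:pool}, and the third uses~\eqref{eq:lambda} and $\rho_e\ge r_e$. Together with~\eqref{eq:int}, this proves~\eqref{eq:edge}.

Since $\chi(0)=D(1+1/\eps+\ln\theta)$, Lemma~\ref{lem:compare} gives
\begin{equation}\label{eq:robust}
W^\star\le D\Big(\big(1+\sqrt K+\ln\theta\big)\Delta\pi_A-W(x)\Big).
\end{equation}
Substituting $\Delta\pi_A\le W(x)/(1-\eta)$ from~\eqref{eq:eq} completes the proof.
\end{proof}

\begin{note}
Inequality~\eqref{eq:robust} does not require $x$ to be an equilibrium, so it also covers a weaker reading of the slippage limit. Suppose we know only that each path pays at least $1-\eta$ times its rate in the attack-free execution $x$ of the equilibrium splitting. The users still receive at least $(1-\eta)\Delta\pi_A$. If the ranges contain the inputs of this $x$, then $\PoA\le D(1+\sqrt K+\ln\theta)/(1-\eta)$.
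\end{note}

\paragraph{Lower bounds.}
The next theorem shows that the square root, the logarithm, and the factor $1/(1-\eta)$ are needed simultaneously. Its proof, in Appendix~\ref{app:lower}, chains together pools for which the main step of Claim~\ref{claim:pool} is an equality.

\begin{theorem}\label{thm:lower}
Let $K,\theta\ge1$, $\eta\in[0,1)$, and $\delta>0$, and put $c_K=\max\{1/4,\,1-1/\sqrt K\}$. There is an acyclic $\theta$-consistent network, with an attack and an equilibrium, for which
\[
\PoA\ge\frac{\sqrt K+c_K\ln\theta-\delta}{1-\eta}.
\]
On a range containing all its feasible inputs, each pool is $K$-regular and $(\mu,\kappa)$-smooth with $\mu/\kappa\le1+\delta$.
\end{theorem}

The ratio of the upper bound to the limiting lower bound is at most
\[
\big(1+1/\sqrt K\big)\max\big\{1+1/\sqrt K,\ 1/c_K\big\}.
\]
This is at most $8$, and it tends to $1$ as $K\to\infty$, uniformly in $\theta$ and $\eta$. When $\theta=1$ and $\eta=0$, the worst case lies between $\sqrt K$ and $\min\{\sqrt K+1,(\mu/\kappa)\sqrt K\}$ for every prescribed ratio $\mu/\kappa>1$.

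The pools in Theorem~\ref{thm:lower} that are not constant sum are also $\alpha$-stable and $\beta$-liquid, in the sense of one-sided derivatives, with $\alpha/\beta\le4K$. So $\sqrt{\alpha/\beta}$ is the right order under the pointwise conditions of~\cite{kdc} as well.

\subsection{Uniswap Networks}\label{sec:uniswap}
For constant product pools of any depth, Theorem~\ref{thm:upper} gives $\PoA\le(1+\ln\theta+\eta)/(1-\eta)$. When prices agree, we can find the exact worst case. The function $(1-t)\eu^t$ decreases strictly from $1$ to $0$ on $[0,1]$, so there is a unique $\tau\in[0,1)$ with
\[
(1-\tau)\eu^\tau=1-\eta.
\]

\begin{theorem}\label{thm:uniswap}
Over all $1$-consistent networks of constant product pools, all trade sizes, all attacks with slippage limit $\eta$, and all equilibria,
\[
\sup\PoA=\frac1{1-\tau^2}.
\]
The supremum is the same over acyclic networks.
\end{theorem}

\begin{proof}
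We prove the upper bound here and give the examples in Appendix~\ref{app:braess}. Consistency with $\theta=1$ forces $s_e=1$ on every edge. Thus $G_e(t)=t/(1+t/R_e)$ and $G_e(x_e)=R_e(1-r_e)$. Put
\[
c=\frac1{(1+\tau)^2},\qquad t_0=\eu^{-\tau},\qquad w(t)=\frac c{\max\{t,t_0\}^2},\qquad\varphi(t)=\int_0^t\sqrt w,
\]
and let $\lambda_v=\varphi(\pi_v)^2$. Then $\varphi(1)=\sqrt c\,(1+\tau)=1$, so $\lambda_B=1$. The Cauchy--Schwarz inequality gives $\lambda_A\le\pi_A\int_0^{\pi_A}w$. The function $t\chi(t)$ equals $ct(2t_0-t)/t_0^2$ on $[0,t_0]$ and $c$ on $[t_0,1]$. It is therefore nondecreasing, and $\chi(0)=2c\eu^\tau$.

For an edge $e=(u,v)$, maximizing over the input gives
\[
\lambda_vG_e(y_e)-\lambda_uy_e\le R_e\max\big\{0,\ \varphi(\pi_v)-\varphi(\pi_u)\big\}^2.
\]
By~\eqref{eq:pi} and Cauchy--Schwarz, the right side is at most
\[
R_e\big(\varphi(\pi_v)-\varphi(r_e\pi_v)\big)^2\le R_e(1-r_e)\pi_v\int_{r_e\pi_v}^{\pi_v}w,
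\]
which proves~\eqref{eq:edge}. Lemma~\ref{lem:compare} and~\eqref{eq:eq} now give
\[
\PoA\le c\Big(\frac{2\eu^\tau}{1-\eta}-1\Big)=\frac1{(1+\tau)^2}\Big(\frac2{1-\tau}-1\Big)=\frac1{1-\tau^2}.\qedhere
\]
\end{proof}

In particular, selfish routing on these networks is optimal when there is no attacker. For small $\eta$, the worst case is $1+2\eta+O(\eta^{3/2})$. About half of this loss is taken directly by the attacker, and the other half comes from the congestion that the attack induces. For every $\eta$, the worst case is less than $(\eu/2)/(1-\eta)$.

\section{Conclusion and Future Work}
For one pair of tokens and no arbitrage cycles, we determined the worst-case price of anarchy of $K$-regular, $\theta$-consistent networks up to a constant factor. We also found its exact value for constant product pools with consistent prices. The bounds separate three sources of loss: uneven curvature within a pool, disagreement between the prices of routes, and slippage limits. The length of routes matters only through the second.

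Several questions remain open. For bounded $K$, our coefficients of $\ln\theta$ differ by a constant factor. We have not determined the exact dependence on $\eta$ when the planner faces the same fixed path fractions as the users. Our proof also relies on all users sharing an output token and having negligible size, so several output tokens or large traders would need a different argument.

\appendix
\section{Proof of Claim~\ref{claim:pool}}\label{app:claim}
Dividing $G$ by $s$, we may assume that $s=1$, so $G(x)=\rho x$. If $\rho=1$, the claim is $G(y)\le y$. This covers constant sum pools and the case $x=0$. Assume now that $\rho<1$, and put
\[
I=\frac{1-\rho^\eps}\eps=\int_\rho^1t^{\eps-1}\,dt,\qquad m=\rho^{1+\eps}=\rho-\eps\rho I.
\]
The integrand lies between $1$ and $1/\rho$, so
\begin{equation}\label{eq:I}
1-\rho\le I\le(1-\rho)/\rho.
\end{equation}
We must show that $G(y)-my\le DI\,G(x)$.

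\paragraph{Constant product pools.}
Here $G'(x)=\rho^2$. The tangent at $x$ gives
\[
G(y)\le\rho^2y+(1-\rho)G(x)\le my+I\,G(x).
\]

\paragraph{Curved pools.}
Let $H$ be as in Definition~\ref{def:curved}, so $H(x)=(1-\rho)x$. The function $J(t)=H(tx)/H(x)$ is convex, with $J(0)=0$ and $J(1)=1$. With $k=\alpha x^2/(2H(x))$, it satisfies $\eps^2kt^2\le J(t)\le kt^2$ for all $t\ge0$. We first show that
\begin{equation}\label{eq:J}
J(t)\ge(1+\eps)t-1\qquad\text{for all }t\ge0.
\end{equation}
Let $1+d$ be a subgradient of $J$ at $1$. Then $d\ge0$ and
\begin{equation}\label{eq:J1}
J(t)\ge(1+d)t-d.
\end{equation}
This line lies below $kt^2$. Evaluating at $t=(1+d)/(2k)$ gives $kd\ge(1+d)^2/4$. Therefore
\begin{equation}\label{eq:J2}
dJ(t)\ge\eps^2kd\,t^2\ge\Big(\frac{\eps(1+d)t}2\Big)^2\ge\eps(1+d)t-1.
\end{equation}
Adding~\eqref{eq:J1} and~\eqref{eq:J2} and dividing by $1+d$ proves~\eqref{eq:J}. Since $G(y)=y-H(x)J(y/x)$, we obtain
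\begin{equation}\label{eq:lin}
G(y)\le\big(\rho-\eps(1-\rho)\big)y+(1-\rho)x.
\end{equation}

Suppose that $y\ge x$. Concavity gives $G(y)\le\rho y$. Let $\xi=\rho I/(1-\rho)$, which lies in $(0,1]$ by~\eqref{eq:I}. Adding $\xi$ times~\eqref{eq:lin} to $1-\xi$ times this inequality gives
\[
G(y)\le(\rho-\eps\rho I)y+\rho Ix=my+I\,G(x).
\]

Suppose instead that $y<x$. Since $G(y)\le y$ and $G(y)\le G(x)$,
\[
G(y)-my\le(1-m)G(x)=(1-\rho+\eps\rho I)G(x)\le(1+\eps)I\,G(x).
\]
Also, $m\ge\rho-\eps(1-\rho)$ by~\eqref{eq:I}. So~\eqref{eq:lin} gives $G(y)-my\le(1-\rho)x\le I\,G(x)/\rho$. The smaller of these two bounds is the claim.\qed

\section{Proof of Proposition~\ref{prop:smooth}}\label{app:smooth}
Let $x$ be the equilibrium flow and $y$ an optimal flow. If $y_e\ge x_e$, then $G_e(y_e)\le r_ey_e$. If $y_e<x_e$, then $y_e\ge G_e(y_e)/s_e$ gives $G_e(y_e)-r_ey_e\le(1-\rho_e)G_e(x_e)$. We have $\rho_e\ge\kappa/\mu$, so~\eqref{eq:dual} with $\lambda=\pi$, together with~\eqref{eq:pi}, yields
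\[
W^\star\le\Delta\pi_A+(1-\kappa/\mu)\sum_{e=(u,v)}\pi_ux_e.
\]
By~\eqref{eq:flow} and~\eqref{eq:pi}, the quantity $\pi_{v_i}b_{p,i}$ is nonincreasing along each path. Path $p$ therefore contributes at most $L\pi_Aa_p$ to the sum, and the sum is at most $L\Delta\pi_A$. The bound follows from~\eqref{eq:eq}.

The Pigou chain with $\rho=\kappa/\mu$ attains equality. When $\kappa=\mu$, a single path of constant sum pools does.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Put $\eps=1/\sqrt K$, $k=(1+\eps)/(2\eps)$, and $\Delta=1$. Call a convex function $J$ on $[0,\infty)$ a \emph{type} if $J(1)=1$ and $\eps^2kt^2\le J(t)\le kt^2$. Since $\eps^2k\le1\le k$, the function $t^2$ is a type.

\paragraph{Extremal types.}
Suppose that $K>1$, and let $d_0\in(0,1)$ solve $d_0+1/d_0=2/\eps$. For $d\in\{d_0,1/d_0\}$ we have $(1+d)^2/(4d)=k$, so the line $(1+d)t-d$ is tangent to $kt^2$. Hence
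\[
J_d(t)=\max\{(1+d)t-d,\ \eps^2kt^2\}
\]
is a type. At $t_d=2/(\eps(1+d))$ both terms of the maximum equal $1/d$. Also $(1+\eps)t_d=4k/(1+d)=1+1/d$. Thus
\begin{equation}\label{eq:tight}
J_d(t_d)=(1+\eps)t_d-1.
\end{equation}
Write $(J_+,t_+)$ for the pair with $d=d_0$ and $(J_-,t_-)$ for the pair with $d=1/d_0$. Then $t_++t_-=2/\eps$. Moreover, $t_-=(1+d_0)/(1+\eps)<1$, because $\eps=2d_0/(1+d_0^2)>d_0$.

\paragraph{Pools.}
Fix $\Lambda>0$, and let $h\in(0,1/2]$ be small. A pool of type $J$ and \emph{size} $n\in(0,1]$ has
\[
G(t)=t-hnJ(t/n)\qquad\text{for }t\in[0,1],
\]
and $G$ is constant for $t\ge1$. Its spot rate is $1$, and its average rate at input $n$ is $1-h$. It is $(\alpha,\beta)$-curved on $[0,1]$ with $\alpha=2hk/n$ and $\beta=\eps^2\alpha$. We check below that $G$ is nondecreasing.

The network is a series of stages $l=0,1,\dots$, each with two parallel pools. The users will hold $\Delta_l=(1-h)^l$ before stage $l$, and the planner will hold $Y_l\Delta_l$, with $Y_0=1$.

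\paragraph{Stages that exploit curvature.}
If $K>1$, we begin with $N=\lceil\Lambda/h\rceil$ stages of the following kind. If $K=1$, we set $N=0$. Given $Y_l\in[1,1/\eps]$, choose $f_l$ with $f_lt_++(1-f_l)t_-=Y_l$. Then $0<f_0\le f_l\le1/2$, and $f_0$ depends only on $K$. The stage has a pool of type $J_+$ and size $f_l\Delta_l$, and a pool of type $J_-$ and size $(1-f_l)\Delta_l$.

The users send each pool its size. The planner sends the two pools $t_+$ and $t_-$ times their sizes. By~\eqref{eq:tight}, the planner receives $\Delta_l\big(Y_l-h((1+\eps)Y_l-1)\big)$, so
\[
Y_{l+1}=Y_l+\frac h{1-h}(1-\eps Y_l).
\]
This stays in $[1,1/\eps]$. Solving the recursion gives
\[
Y_N=\frac1\eps-\Big(\frac1\eps-1\Big)\Big(1-\frac{\eps h}{1-h}\Big)^N\longrightarrow\sqrt K-(\sqrt K-1)\eu^{-\eps\Lambda}\qquad\text{as }h\to0.
\]

\paragraph{Stages that exploit prices.}
Next come $N'=\lfloor\ln\theta/\ln(1/(1-h))\rfloor$ stages. Each has a pool of some type $J$ and size $\Delta_l$, in parallel with a constant sum pool of rate $1-h$. The users send everything to the first pool. The planner sends it $t\Delta_l$, for some $t\le1$, and sends the rest to the second. Then
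\[
Y_{l+1}=Y_l+\frac h{1-h}\big(t-J(t)\big).
\]
The type $J(t)=t^2$ with $t=1/2$ gives $t-J(t)=1/4$. When $K>1$, the pair $(J_-,t_-)$ gives $t-J(t)=1-\eps t_-\ge1-\eps$. We use the better of the two. Since $N'h/(1-h)\to\ln\theta$, these stages add at least $c_K\ln\theta-o(1)$ to $Y$.

\paragraph{Verification.}
End the chain with one constant sum pool of rate $1$, where the attacker takes a fraction $\eta$. Under the users' flow, both pools of every stage have average rate $1-h$, so this flow is an equilibrium. All spot rates are at most $1$, and every path has spot rate at least $(1-h)^{N'}\ge1/\theta$. So the network is $\theta$-consistent, and no flow sends more than $1$ to any pool.

We have $\Delta_l\ge4^{-\Lambda}/(2\theta)$ throughout, so all sizes are at least some $n_0>0$ that does not depend on $h$. By convexity, the one-sided derivatives of a type satisfy
\[
\eps^2kt\le J(t)/t\le J'(t)\le J(2t)/t\le4kt.
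\]
This gives the pointwise curvature ratio $4K$ stated after the theorem. It also gives $G'\ge1-4kh/n_0$ on $[0,1)$. For small $h$, every pool is therefore nondecreasing and has $\mu/\kappa\le1+\delta$.

Finally, $\PoA\ge Y_{N+N'}/(1-\eta)$. Choosing $\Lambda$ large and then $h$ small proves the theorem.\qed

\section{The CFMM Braess Chain (Theorem~\ref{thm:uniswap})}\label{app:braess}
For $\eta=0$, the lower bound is $1$ and there is nothing to prove. Otherwise fix $\sigma\in(0,\tau)$, take $N$ large, and put $h=\sigma/N$ and $\Delta=1$. We build a network with $N$ levels, in which the users cross some pools in series that the planner crosses in parallel.

\paragraph{The number of swaps.}
For $S\ge0$, let
\[
F(S)=\int_0^1(1-h)^{\lfloor S+\omega\rfloor}\,d\omega.
\]
This is the piecewise linear interpolation of $n\mapsto(1-h)^n$. It decreases strictly from $1$ toward $0$ and is $h$-Lipschitz. Define $S_l$ by $F(S_l)=1-lh$ for $l=0,\dots,N$. Then $S_0=0$ and $S_l-S_{l-1}\ge1$. Index the users by $\omega\in[0,1)$, and put
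\[
n_l(\omega)=\lfloor S_l+\omega\rfloor-\lfloor S_{l-1}+\omega\rfloor\ge1.
\]
The vector $(n_1(\omega),\dots,n_N(\omega))$ is constant on each of finitely many intervals of positive length. We call these intervals \emph{groups}.

\paragraph{The network.}
Take vertices $v_0=A,v_1,\dots,v_N=B$. For each group and each level $l$, add $n_l$ \emph{main pools} $(u_j,u_j')$, $j=1,\dots,n_l$, with new endpoints. Add \emph{connectors} $(v_{l-1},u_j)$ and $(u_j',v_l)$ for all $j$, and $(u_j',u_{j+1})$ for $j<n_l$. The network is acyclic. For now, let the connectors be constant sum pools of rate $1$.

Each group takes the path through all of its own main pools in order. Each main pool is constant product with spot rate $1$. Working forward along the path, we give a main pool that receives $x$ the depth $(1-h)x/h$, so that its average rate is $1-h$.

\paragraph{Optimal routing.}
After level $l$ the users hold $F(S_l)=1-lh$ in total, so they lose $h$ in each level. A main pool loses $h$ times its input. The inputs to the main pools of a level therefore sum to $1$, and their depths sum to $(1-h)/h$.

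The planner divides the amount at $v_{l-1}$ among all main pools of level $l$, in proportion to depth, and sends their outputs directly to $v_l$. The level then acts as one constant product pool of depth $(1-h)/h$, which increases the reciprocal of the amount held by $h/(1-h)$. Hence
\[
W^\star\ge\Big(1+\frac\sigma{1-h}\Big)^{-1}.
\]

\paragraph{Sandwiching.}
Let $r_p=\prod_{e\in p}r_e$ under the users' splitting, and let $r_{\min}$ be its least value on a used path. The used paths have rates $(1-h)^{\lfloor S_N+\omega\rfloor}$. These differ by at most a factor $1-h$ and have mean $1-\sigma$, so
\[
(1-h)(1-\sigma)\le r_{\min}\le1-\sigma.
\]
Every path in $\cP$ crosses at least one main pool per level, so $r_p\le(1-h)^N\le\eu^{-\sigma}$. Since $\sigma<\tau$, for large $N$ we have
\begin{equation}\label{eq:slack}
\frac{r_{\min}}{\max_pr_p}\ge(1-h)(1-\sigma)\eu^\sigma>1-\eta.
\end{equation}

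Now replace each connector by a constant product pool with spot rate $1$ and depth $R$, keeping both splittings. The network is $1$-consistent. It is finite and acyclic, so all rates and outputs converge to their previous values as $R\to\infty$. For large $R$, the new rates still satisfy $r_{\min}/\max_pr_p>1-\eta$, by~\eqref{eq:slack}.

With these new rates, let the attacker take the fraction
\[
\eta_p=\max\{0,\ 1-r_{\min}/r_p\}\le\eta
\]
on the last hop of each path $p$. This changes the input to no pool. Every used path now pays $r_{\min}$ and no path pays more, so the users' splitting is an equilibrium with output $r_{\min}$. Letting $R\to\infty$ gives
\[
\sup\PoA\ge\frac1{(1-\sigma)\big(1+\sigma/(1-h)\big)}.
\]
Letting $N\to\infty$ and then $\sigma\to\tau$ gives $\sup\PoA\ge1/(1-\tau^2)$.\qed

\end{document}
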